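\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Ep}{\mathcal{E}p}
\newcommand{\Hp}{\mathcal{H}p}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1 -- #2.}}

\begin{document}
\title{Junction conditions for optimal control problems on multi-domains\\ with interfaces of higher relative degree}
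\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give junction conditions for Hamilton-Jacobi-Bellman (HJB) equations on multi-domains when the control need not act on the normal velocity, as happens for mechanical systems. The problem is convex in the velocity and Lipschitz in each cell. Near each point, the interfaces which are not forcibly crossed are assumed to be linear in coordinates that obey a linear control system. The input of this system is either free, with a superlinear cost, or bounded. In the bounded case the system must be controllable, and all small inputs must be available in every adjacent cell. For a lower semi-continuous final cost bounded from below, we prove that the value function is the unique bilateral solution of Ishii's inequalities coupled with tangential inequalities on the sliding sets. We also prove a comparison principle for semi-continuous viscosity solutions. The results cover interfaces of any relative degree, and linear systems with free input on arbitrary arrangements of hyperplanes, with no controllability assumption. If the local linear systems are controllable and the final cost is continuous, the value function is continuous and stable, and chattering does not lower it.
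\end{abstract}

\section*{Introduction}

Consider a finite horizon control problem in $\R^d$ whose dynamics and running cost jump across a finite family of interfaces, which may cross. The value function solves an HJB equation in each subdomain. One wants conditions on the interfaces that single it out, under assumptions that control systems actually satisfy.

Tangential equations on the interfaces were introduced by Bressan and Hong \cite{BH}, whose comparison theorem needs H\"older or Lipschitz regularity of the subsolution. Barnard and Wolenski \cite{BW} approached the question through flow invariance. The later comparison results obtain the missing regularity from first order controllability near the interfaces: see \cite{BBC,BBC2,RSZ} for two domains, \cite{RZ,BC,BCbook,JZ} for stratifications, and \cite{IM} for coercive Hamiltonians on junctions. The usual hypothesis is \emph{normal controllability}: the normal components of the velocities fill a neighbourhood of zero. At the other extreme, transversality conditions as in \cite{So} keep the relevant trajectories from staying on the discontinuities. Ghilli, Rao and Zidani \cite{GRZ} brought lower semi-continuous (lsc) final costs and the bilateral solutions of \cite{BJ,Fr} to multi-domains, following the work \cite{HZ} on stratified state constraints. They ask each interface to be either transversal to all velocities or fully controllable.

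This alternative leaves out the simplest mechanical system. If $\ddot q=a$ and the interface is $\{q=0\}$, the normal velocity $\dot q$ is a state variable. The control has no influence on it, and it vanishes at some points. The interface has \emph{relative degree} two, meaning that its equation must be differentiated twice before the control appears. The same holds for a Dubins vehicle on a heterogeneous terrain, which has been studied through the maximum principle \cite{SYF}. Acceleration control has been treated for state constraints, see for instance \cite{AMMT}. We know of no comparison principle for semi-continuous solutions in the multi-domain case.

We prove one here. The tangential inequality on the interface is in general false for the value function (Remark \ref{remSigma}). It has to be moved to the \emph{sliding set}, the part of the interface in which trajectories can stay. For a single interface of relative degree $r$ this is a manifold of codimension $r$. Together with Ishii's inequalities, the new condition characterizes the value function among lsc functions, and gives comparison between semi-continuous viscosity solutions (Theorem \ref{thmMain}). Besides convexity, growth and cellwise Lipschitz conditions, we assume a local normal form, called (HN). It holds in the following cases (Proposition \ref{propClasses}):
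\begin{itemize}
\item linear systems with free input and a cost of power growth, on any arrangement of hyperplanes, without even the Kalman condition;
\item mechanical systems with free acceleration and such a cost, across curved interfaces meeting transversally;
\item systems $q^{(r)}\in U(x)$ of any order, with bounded control sets that jump across hyperplanes and allow all small normal values of $q^{(r)}$;
\item Dubins vehicles whose speed and turning radius jump across lines.
\end{itemize}
The case $r=1$ of the third item is normal controllability. Ishii's subsolution inequality cannot be omitted for bilateral solutions, and the bilateral uniqueness theorem stated in the arXiv version of \cite{GRZ} needs a condition of this kind (Remark \ref{remIshii}). For upper semi-continuous (usc) subsolutions the corresponding observation is due to Barles and Chasseigne \cite{BCcorr}.

The core of the paper is a strong invariance theorem. As in \cite{BH,BW,GRZ}, a trajectory is split into its contact set with a stratum and countably many excursions. The usual next step replaces the short excursions by sliding arcs, and regularity of the subsolution is needed to control the error. We keep all the excursions. Multiplying the normal coordinates by $1-\lambda$ does not change the cells visited, and frees an amount of control of order $\lambda$. This is enough to reproduce the excursion from any nearby point of the sliding set, with a Lipschitz estimate. The distance to the hypograph of the subsolution then satisfies a Gronwall inequality, and no regularity is used. Contraction towards an admissible trajectory is a familiar device for convex state constraints, see \cite{HVZ}. Normal forms and controlled invariant subspaces come from geometric control theory \cite{Is,Wo}.

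Our assumptions do not cover nonlinear systems at singular points of the relative degree. Nor do they cover points where the input needed to slide lies on the boundary of a control set. Remark \ref{remTwist} shows that uniqueness can fail when this input is available on the interface but not in the adjacent cells.

Section \ref{secSetting} contains the setting and the statements. Sections \ref{secValue} and \ref{secSuper} deal with the value function and with supersolutions, by classical arguments. The invariance theorem is proved in Section \ref{secSub} and the main results in Section \ref{secProofs}. Section \ref{secStab} is about stability. The appendices contain the geometric verifications and the standard tools, which are quoted as (B1)--(B4).

\section{Notations, setting and main results}\label{secSetting}

\subsection{Notations}
We write $\Ep(u)$ and $\Hp(u)$ for the epigraph and the hypograph of $u$. A vector $\nu$ is a \emph{proximal normal} to a set $S$ at $X\in S$ if $\nu\cdot(X'-X)\le C|X'-X|^2$ for all $X'\in S$ near $X$. Viewed as covectors, proximal normals are preserved by $C^2$ changes of coordinates. The direction space of an affine subspace $\A$ is denoted by $T\A$.

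\subsection{Assumptions}
Let $h_1,\dots,h_J:\R^d\to\R$ be continuous. The \emph{interfaces} are the sets $\{h_j=0\}$. The \emph{cells} are the nonempty level sets of the map $(\sgn h_1,\dots,\sgn h_J)$, with values in $\{-1,0,1\}^J$. Thus pieces of interfaces are cells too.

The dynamics and the running cost are described by one function $L:\R^d\times\R^d\to[0,+\infty]$. We set
\[
F(x)=\{f: L(x,f)<+\infty\},\qquad G(x)=\{(f,\ell)\in\R^d\times\R:\ \ell\ge L(x,f)\}.
\]
For a system $\dot y=f(y,a)$ with running cost $\ell(y,a)$, the number $L(x,f)$ is the least cost at which the velocity $f$ can be produced at $x$. We assume:
\begin{description}
\item[(HL)] $L$ is lsc, and convex in $f$. For every $\e>0$ there is $C_\e$ such that
\begin{equation}\label{growth}
|f|\le C_\e(1+|x|)+\e\ell\qquad\text{for all }x\in\R^d,\ (f,\ell)\in G(x).
\end{equation}
For some $C$, the function $x\mapsto\min\{L(x,f):|f|\le C(1+|x|)\}$ is locally bounded.
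\item[(H$\vp$)] The final cost $\vp:\R^d\to\R\cup\{+\infty\}$ is lsc and bounded from below.
\end{description}
A \emph{path} is an absolutely continuous curve $y$ on a nondegenerate compact interval with $\int L(y,\dot y)<\infty$. The value function is defined on $(0,T]\times\R^d$ by $v(T,\cdot)=\vp$ and
\begin{equation}\label{value}
v(t,x)=\inf\Big\{\vp(y(T))+\int_t^TL(y,\dot y)\ :\ y\text{ is a path on }[t,T],\ y(t)=x\Big\}.
\end{equation}

The next assumption replaces normal controllability.
\begin{description}
\item[(HN)] Every $x_0\in\R^d$ has a connected open neighbourhood $O$ with the following three properties.
\end{description}
\begin{enumerate}[(a)]
\item \emph{Normal form.} There are $C^2$ coordinates $(z,\xi)\in\R^{d-N}\times\R^N$ on $O$ with $\xi(x_0)=0$, an $N\times N$ matrix $A$, an injective $N\times m$ matrix $B$, a vector $b$, and a function $c(x,f)=c_0(x)+c_1(x)\cdot f$ with Lipschitz coefficients, such that for $x\in O$ and $f\in F(x)$
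\begin{equation}\label{normal}
D\xi(x)f=c(x,f)\,\big(A\xi(x)+b+B\alpha\big)\quad\text{for some }\alpha=\alpha(x,f)\in\R^m .
\end{equation}
We call $\alpha$ the \emph{input}. The values $N=0$ and $m=0$ are allowed.

\item \emph{Interfaces.} Each interface $\{h_j=0\}$ that meets $O$ contains $x_0$ and is of one of two kinds.
\begin{itemize}
\item \emph{Linear:} on $O$, $h_j$ has the sign of a linear form in $\xi$.
\item \emph{Crossed:} there are $C^1$ functions $k_0=h_j,k_1,\dots,k_n$ on $O$, $n\ge0$, which vanish at $x_0$ and satisfy the following for $x\in O$, $f\in F(x)$. For $i<n$, $Dk_i(x)f$ has the sign of $k_{i+1}(x)$, and $Dk_n(x)f$ has a constant nonzero sign.
\end{itemize}

\item \emph{Inputs.} For some $M>0$, one of the following holds for all $x,x'\in O$.
\begin{itemize}
\item \emph{Bounded type.} We have $b=0$ and the pair $(A,B)$ is controllable. On $F(x)$, $|f|\le M$ and $c(x,f)\ge1/M$. The map $G$ is $M$-Lipschitz for the Hausdorff distance on the part of each cell lying in $O$. For some $\delta>0$, every $\alpha$ with $|\alpha|\le\delta$ is the input of some $(f,\ell)\in G(x)$ with $\ell\le M$.
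\item \emph{Free type.} We have $c\equiv1$. For some $\gamma>1$, $|\alpha(x,f)|^\gamma\le M(1+\ell)$ on $G(x)$, and every $\alpha\in\R^m$ is the input of some $(f,\ell)\in G(x)$ with $\ell\le M(1+|\alpha|^\gamma)$. If $x,x'$ are in the same cell, $(f,\ell)\in G(x)$ and $|\beta|\le1$, there is $(f',\ell')\in G(x')$ with input $\alpha(x,f)+\beta$ and
\[
|(f',\ell')-(f,\ell)|\le M(1+\ell)\,(|x-x'|+|\beta|).
\]
\end{itemize}
\end{enumerate}
We refer to these data as the \emph{chart at $x_0$}, and we reduce $O$ whenever convenient. An input is \emph{admissible} if $|\alpha|\le\delta$ in the bounded type. In the free type every input is admissible. For admissible $\alpha$ and $x\in O$ we set
\[
G^\alpha(x)=\{(f,\ell)\in G(x):\ \alpha(x,f)=\alpha,\ \ell\le M(1+|\alpha|^\gamma)\},
\]
with $\gamma=2$ in the bounded type. These sets are nonempty and compact, and they are usc in $(x,\alpha)$. They are convex because \eqref{normal} is affine in $f$.

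For a crossed interface, $k_n$ is strictly monotone along each path in $O$. By descending induction on $i$ we get the following.
\begin{description}
\item[(Cr)] A path in $O$ meets a crossed interface at finitely many times. All paths in $O$ that start at $x_0$ lie strictly on one and the same side of it after their initial time.
\end{description}

\subsection{Sliding sets. Systems satisfying the assumptions}

\begin{dfntn}
The \emph{sliding set} $\Sigma$ of a cell $\M$ is the union of the images of all paths contained in $\M$.
\end{dfntn}

Fix a chart. An affine subspace $\A\subset\R^N$ is \emph{controlled invariant} if $A\xi+b\in T\A+\Img B$ for all $\xi\in\A$. The two propositions below are proved in Appendix \ref{appA}.

\begin{prpstn}\label{propSliding}
Assume {\rm(HL)} and {\rm(HN)}. After reducing $O$, the following holds in the chart at $x_0$.
\begin{enumerate}[\rm(i)]
\item Let $E\subset\R^N$ be the common kernel of the forms defining some of the linear interfaces. If $E$ contains a nonempty controlled invariant affine subspace, it contains a largest one, $\V_E$. Every $x\in O$ with $\xi(x)\in\V_E$ is the initial point of a path along which $\xi\in\V_E$.
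\item Let $x_0$ belong to a sliding set $\Sigma$. Then no interface of the chart is crossed, and
\[
\Sigma\cap O=\{x\in O:\xi(x)\in\V\},
\]
where $\V$ is a controlled invariant linear subspace on which the forms of all the linear interfaces vanish. There is a matrix $K$ with $(A+BK)\V\subset\V$.
\end{enumerate}
\end{prpstn}

In particular a sliding set is a $C^2$ manifold near each of its points, and we can define the tangential dynamics
\[
G_\Sigma(x)=\{(f,\ell)\in G(x): f\in T_x\Sigma\}.
\]
A cell on which no $h_j$ vanishes is its own sliding set.

\begin{prpstn}\label{propClasses}
Assume {\rm(HL)}. Then {\rm(HN)} holds in each of the cases {\rm(i)--(iv)} below. In {\rm(i)} and {\rm(ii)} we suppose that, for some $\gamma>1$ and locally uniformly in $x$, the running cost $\ell(x,a)$ satisfies
\begin{equation}\label{power}
C^{-1}|a|^\gamma-C\le\ell(x,a)\le C(1+|a|^\gamma),\qquad
|\ell(x,a)-\ell(x',a)|\le C(1+|a|^\gamma)|x-x'|,
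\end{equation}
the last inequality for $x,x'$ in the same cell. In {\rm(iii)} and {\rm(iv)} we suppose that $|f|$ and $L(x,f)$ are bounded on $F(x)$, locally uniformly in $x$, and that $G$ is Lipschitz on bounded subsets of each cell.
\begin{enumerate}[\rm(i)]
\item The system is $\dot y=Ay+b+Ba$ with $a\in\R^m$ and $B$ injective. The $h_j$ are arbitrary affine functions.
\item The state is $x=(q,\dot q)$ and $\ddot q=a$ is free. The $h_j$ are smooth functions of $q$, and those which vanish at a point have independent differentials there.
\item The state is $x=(q,\dot q,\dots,q^{(r-1)})$, $r\ge1$, and $q^{(r)}\in U(x)$. The $h_j$ are nonconstant affine functions of $q$. For $x$ near any $x_0$, the orthogonal projection of $U(x)$ on the span of the normals to the interfaces through $x_0$ contains a fixed ball centred at zero.
\item The state is $(q,\vartheta)\in\R^2\times\R$ and the velocities have the form $(c\cos\vartheta,c\sin\vartheta,\omega)$. The speed $c$ has a positive lower bound, and at each point $\omega/c$ takes all values of a fixed interval $[-\delta,\delta]$, $\delta>0$. The $h_j$ are nonconstant affine functions of $q$.
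\end{enumerate}
\end{prpstn}

\subsection{Main results}
Define the Hamiltonians
\[
H(x,p)=\sup_{(f,\ell)\in G(x)}\{-p\cdot f-\ell\},\qquad
H_\Sigma(x,p)=\sup_{(f,\ell)\in G_\Sigma(x)}\{-p\cdot f-\ell\},
\]
and let $H_*(\cdot,p)$ be the lsc envelope of $H(\cdot,p)$. By (HL), $H$ is finite and usc, and the supremum defining it is attained. The HJB system is
\begin{align}
-\partial_tu+H(x,Du)&\ge0,\qquad x\in\R^d,\label{sup}\\
-\partial_tu+H_*(x,Du)&\le0,\qquad x\in\R^d,\label{ishii}\\
-\partial_tu+H_\Sigma(x,Du)&\le0,\qquad x\in\Sigma,\ \text{for every sliding set }\Sigma.\label{tang}
\end{align}
Away from the interfaces it is the usual HJB equation. In the next definition the test functions $\psi$ are $C^1$, and only points where $u$ is finite are tested.

\begin{dfntn}\label{defSol}
Let $u$ be defined on $(0,T]\times\R^d$.
\begin{enumerate}
\item $u$ is a \emph{supersolution} if it is lsc with values in $\R\cup\{+\infty\}$, it is bounded from below, and $\psi$ satisfies \eqref{sup} at each local minimum of $u-\psi$ with $t<T$.
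\item $u$ is a \emph{subsolution} if it is usc with values in $\R\cup\{-\infty\}$, $\psi$ satisfies \eqref{ishii} at each local maximum of $u-\psi$ in $(0,T)\times\R^d$, and $\psi$ satisfies \eqref{tang} at each local maximum relative to $(0,T)\times\Sigma$.
\item $u$ is a \emph{bilateral subsolution} if it is lsc with values in $\R\cup\{+\infty\}$, $\psi$ satisfies \eqref{ishii} at each local minimum of $u-\psi$ relative to $(0,T]\times\R^d$, and $\psi$ satisfies \eqref{tang} at each local minimum relative to $(0,T]\times\Sigma$. The time $t=T$ is included.
\item A supersolution with $u(T,\cdot)=\vp$ is a \emph{viscosity solution} if it is a subsolution, and a \emph{bilateral solution} if it is a bilateral subsolution.
\end{enumerate}
\end{dfntn}

\begin{thrm}\label{thmMain}
Assume {\rm(HL)}, {\rm(HN)} and {\rm(H$\vp$)}.
\begin{enumerate}[\rm(i)]
\item Let $u_1$ be a subsolution or a bilateral subsolution, and let $u_2$ be a supersolution. If $u_1(T,\cdot)\le\vp\le u_2(T,\cdot)$, then $u_1\le v\le u_2$ on $(0,T]\times\R^d$.
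\item The value function $v$ is the unique bilateral solution of \eqref{sup}--\eqref{tang}.
\end{enumerate}
\end{thrm}

A path has \emph{finitely many switches} if its interval is a finite union of points and intervals on each of which the path stays in one cell.

\begin{thrm}\label{thmCont}
Assume {\rm(HL)} and {\rm(HN)}, with $(A,B)$ controllable in every chart. Let $\vp:\R^d\to\R$ be continuous and bounded from below. Then $v$ is continuous and is the unique viscosity solution of \eqref{sup}--\eqref{tang}. The infimum in \eqref{value} is unchanged if only paths with finitely many switches are used.
\end{thrm}

The additional assumption on $(A,B)$ is automatic in cases (ii)--(iv) of Proposition \ref{propClasses}. In case (i) it is the Kalman condition.

\section{Properties of the value function}\label{secValue}

\begin{dfntn}
Let $I$ be an interval. An extended real function $w$ on $I\times\R^d$ is \emph{sub-optimal} if for every path $y$ on $[t_1,t_2]\subset I$
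\[
w(t_1,y(t_1))\le w(t_2,y(t_2))+\int_{t_1}^{t_2}L(y,\dot y).
\]
\end{dfntn}

\begin{prpstn}\label{propValue}
Assume {\rm(HL)} and {\rm(H$\vp$)}. Then $v$ is lsc, bounded from below and sub-optimal. If $t<T$ and $v(t,x)$ is finite, there is an optimal path, and along it the sub-optimality inequality is an equality. If $\vp$ is finite, so is $v$.
\end{prpstn}

\begin{proof}
Consider paths with bounded initial points, bounded durations and bounded actions $\int L$. By \eqref{growth} and Gronwall's lemma they are uniformly bounded, and by \eqref{growth} again their derivatives are equi-integrable. Extend them by constants to a common interval. A subsequence then converges uniformly, with derivatives converging weakly in $L^1$. By (B4), applied on compact subintervals of the interior of the limit interval, the action is lsc for this convergence. This gives the existence of optimal paths and the lower semi-continuity of $v$. Sub-optimality, and equality along optimal paths, follow by concatenation. Finally, the last condition in (HL) and (B1) give a path on $[t,T]$ from any point.
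\end{proof}

\section{Supersolutions and super-optimality}\label{secSuper}

This section does not use (HN). The argument is the viability argument of \cite{Fr,DF}.

\begin{thrm}\label{thmSuper}
Assume {\rm(HL)} and {\rm(H$\vp$)}. Then $v$ is a supersolution, and $v\le u$ for every supersolution $u$ with $u(T,\cdot)\ge\vp$.
\end{thrm}

\begin{proof}
Let $v-\psi$ have a local minimum at $(t,x)$, $t<T$, and let $y$ be optimal. For small $\tau>0$, Proposition \ref{propValue} gives
\[
0\ge\int_t^{t+\tau}\big(\partial_t\psi+D\psi\cdot\dot y+L(y,\dot y)\big)\ge\int_t^{t+\tau}\big(\partial_t\psi-H(y,D\psi)\big).
\]
Since $H$ is usc, \eqref{sup} follows on dividing by $\tau$ and letting $\tau\to0$.

Now let $u$ be a supersolution and let $u(t_0,x_0)$ be finite, $t_0<T$. Set
\[
\Gamma(x)=\Big\{\frac{(1,f,-\ell)}{1+\ell}:(f,\ell)\in G(x)\Big\}\cup\{(0,0,-1)\}.
\]
By (HL), $\Gamma$ is usc with compact convex values. Let $\nu$ be a proximal normal to $\Ep(u)$ at a point $(t,x,\eta)$ with $t<T$. If its last component vanishes, then $\nu\cdot(0,0,-1)=0$. Otherwise, by (B3), $\nu$ is a positive multiple of $(\partial_t\psi,D\psi,-1)$ for a test function from below. Then \eqref{sup} gives $V\in\Gamma(x)$ with $\nu\cdot V\le0$.

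By (B2) there is a solution $(t,x,\eta)(s)$ of the inclusion defined by $\Gamma$ which starts at $(t_0,x_0,u(t_0,x_0))$, stays in $\Ep(u)$, and is maximal in $\{t<T\}$. Since $t'-\eta'=1$ and $u$ is bounded from below, its parameter interval is bounded. By \eqref{growth}, $x$ is bounded on it. Hence the solution ends at a point $(T,x_1,\eta_1)\in\Ep(u)$.

Almost everywhere on $\{t'=0\}$ we have $x'=0$. On $\{t'>0\}$ we have $(x',-\eta')/t'\in G(x)$. By the change of variables formula for the nondecreasing Lipschitz function $t(\cdot)$, we can write $x(s)=y(t(s))$, where $y$ is a path with $\int_{t_0}^TL(y,\dot y)\le u(t_0,x_0)-\eta_1$. As $\eta_1\ge\vp(y(T))$, we conclude that $v(t_0,x_0)\le u(t_0,x_0)$.
\end{proof}

\section{Subsolutions and sub-optimality}\label{secSub}

Throughout this section (HL) and (HN) hold and $I$ is an open interval. Subsolutions on $I\times\R^d$ are defined as in Definition \ref{defSol}, with $I$ in place of $(0,T)$.

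\begin{thrm}\label{thmSub}
A usc function $w:I\times\R^d\to\R\cup\{-\infty\}$ is a subsolution if and only if it is sub-optimal.
\end{thrm}

We work with points $X=(t,x,\eta)\in I\times\R^d\times\R$, and say that $X$ lies \emph{above} $x$. A \emph{trajectory} is an absolutely continuous curve $Y=(t,y(t),\eta(t))$ with $(\dot y,-\dot\eta)\in G(y)$ almost everywhere. It is said to meet or avoid a subset of $\R^d$ when $y$ does. For a set $S$ of points $X$, we write $S_\Sigma$ for the part of $S$ above $\Sigma$. Theorem \ref{thmSub} will follow from an invariance theorem.

\begin{thrm}\label{thmInv}
Let $S$ be a relatively closed subset of $I\times\R^d\times\R$ with the following properties.
\begin{description}
\item[(S1)] In every chart, if $\alpha$ is admissible and $\nu$ is a proximal normal to $S$ at a point above $x\in O$, then $\nu\cdot(1,f,-\ell)\le0$ for some $(f,\ell)\in G^\alpha(x)$.
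\item[(S2)] For every sliding set $\Sigma$, if $\nu$ is a proximal normal to $S_\Sigma$ at a point above $x$, then $\nu\cdot(1,f,-\ell)\le0$ for all $(f,\ell)\in G_\Sigma(x)$.
\end{description}
Then every trajectory that starts in $S$ stays in $S$.
\end{thrm}

The proof takes five steps. Steps 1 and 2 show how to copy a trajectory from a nearby point without changing the cells it visits. Step 3 deals with trajectories that leave the set where invariance might fail. Step 4 shows that a piece of this set lies in a sliding set, and Step 5 shows that it is empty. In a sixth step we deduce Theorem \ref{thmSub}.

\step{1}{Velocities}
In a chart we write $X=(Z,\xi)$ with $Z=(t,z,\eta)$, and we measure distances and lengths in these coordinates. We parametrize trajectories by the \emph{clock} $s$, defined by $ds=c(y,\dot y)\,dt$. In both types $c$ lies between two positive constants. The trajectories are then the solutions of $Y'\in\G(y)$, where
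\[
\G(x)=\Big\{\frac{(1,Dz(x)f,-\ell,D\xi(x)f)}{c(x,f)}:(f,\ell)\in G(x)\Big\}.
\]
This set is a hyperplane section of a convex cone, so it is convex. The map $\G$ has closed graph, and $|V|$ has a positive lower bound on its values. The $\xi$-component of $V\in\G(x)$ is $A\xi(x)+b+B\alpha(V)$, so the input $\alpha(V)$ is an affine function on $\G(x)$.

\begin{lmm}\label{lemVel}
In the chart at $x_0$ there are $\kappa\ge0$ and $C,e_0>0$, with $\kappa e_0\le1/2$ and with $\kappa=0$ in the free type, such that the following holds.
\begin{enumerate}[\rm(i)]
\item Let $x,x'\in O$ be in the same cell, $V\in\G(x)$, $0<e\le e_0$ and $|x-x'|+|\beta|\le e$. Then there is $V'\in\G(x')$ with
\[
\alpha(V')=(1-\kappa e)\alpha(V)+\beta,\qquad|V'-V|\le Ce|V|.
\]
\item Let $x_0\in\Sigma$, and let $x,x'\in\Sigma$ be close to $x_0$. If $V\in\G(x)$ is tangent to $\Sigma$, there is $V'\in\G(x')$ tangent to $\Sigma$ with $|V'-V|\le C|x-x'||V|$.
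\end{enumerate}
\end{lmm}

\begin{proof}
(i) In the free type this is the assumption, because $|V|$ is comparable to $1+\ell$. In the bounded type, the Lipschitz continuity of $G$, $Dz$, $D\xi$ and $c$ and the bound on $f$ give $V_1\in\G(x')$ with
\[
|V_1-V|\le C_1e|V|,\qquad|\alpha(V_1)-\alpha(V)|\le C_1e .
\]
Put $\kappa=(C_1+1)/\delta$ and $\lambda=\kappa e$. The input
\[
\alpha_0=\lambda^{-1}\big(\beta-(1-\lambda)(\alpha(V_1)-\alpha(V))\big)
\]
satisfies $|\alpha_0|\le\delta$. It is therefore the input of some $V_0\in\G(x')$ of bounded norm. Take $V'=(1-\lambda)V_1+\lambda V_0$.

(ii) Note that $\kappa b=0$ in both types. Hence, with $\lambda=\kappa e$,
\begin{equation}\label{identity}
A\big((1-\lambda)\xi+\zeta\big)+b+B\big((1-\lambda)\alpha+K\zeta\big)=(1-\lambda)(A\xi+b+B\alpha)+(A+BK)\zeta .
\end{equation}
Let $\V$ and $K$ be as in Proposition \ref{propSliding}(ii), and suppose $x\ne x'$. Put $e=2(1+|K|)|x-x'|$ and $\zeta=\xi(x')-(1-\lambda)\xi(x)\in\V$. If $\kappa|K||\xi(x)|\le1/2$, then $|x-x'|+|K\zeta|\le e$. Apply (i) with $\beta=K\zeta$. By \eqref{identity}, the $\xi$-component of $V'$ belongs to $\V$.
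\end{proof}

By (ii), the map $G_\Sigma$ is lower semi-continuous on $\Sigma$.

\step{2}{Copying a trajectory}
In the next lemma, either $\V=\{0\}$ and $K=0$, or $x_0$ lies in a sliding set and $\V,K$ are given by Proposition \ref{propSliding}(ii).

\begin{lmm}\label{lemCopy}
There are $\theta,\rho,C>0$ with the following property. Let $Y=(Z,\xi)$ be a trajectory on $[s_0,s_1]$ of length at most $\rho$, which lies above the ball of radius $\rho$ about $x_0$ and avoids the crossed interfaces. Let $0<e\le\rho$ and $\lambda=\kappa e$. Let
\[
\tilde X=\big(\tilde Z_0,\,(1-\lambda)\xi(s_0)+\zeta_0\big),\qquad\zeta_0\in\V,\qquad|\tilde Z_0-Z(s_0)|+|\zeta_0|\le\theta e,
\]
and suppose that $\tilde X$ is strictly on the same side as $Y$ of each crossed interface. Then there is a trajectory $\tilde Y=(\tilde Z,\tilde\xi)$ with $\tilde Y(s_0)=\tilde X$, defined up to $s_1$ or up to its first contact with a crossed interface, such that
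\[
\tilde\xi-(1-\lambda)\xi\in\V,\qquad|\tilde Y-Y|\le e,\qquad|\tilde Y'-Y'|\le Ce|Y'|\quad\text{a.e.}
\]
\end{lmm}

\begin{proof}
Define
\[
\zeta(s)=\exp\big((s-s_0)(A+BK)\big)\zeta_0\in\V,\qquad\tilde\xi=(1-\lambda)\xi+\zeta .
\]
Since $|Y'|$ is bounded from below, $s_1-s_0=O(\rho)$. So $|\zeta|\le2\theta e$ if $\rho$ is small. Let $W$ be the relatively open set of pairs $(s,\tilde Z)$ such that $|\tilde Z-Z(s)|<e/2$ and $(\tilde Z,\tilde\xi(s))$ is strictly on the same side as $Y$ of each crossed interface. On $W$, for small $\theta$ and $\rho$,
\[
|(\tilde Z,\tilde\xi(s))-Y(s)|+|K\zeta(s)|\le e/2+\kappa e\rho+2\theta e(1+|K|)\le e .
\]
The forms of the linear interfaces vanish on $\V$, and $1-\lambda>0$. Hence $(\tilde Z,\tilde\xi(s))$ and $Y(s)$ lie above the same cell.

For $(s,\tilde Z)\in W$, consider the velocities $V'$ of $\G$ at $(\tilde Z,\tilde\xi(s))$ whose $\xi$-component is $\tilde\xi'(s)$ and which satisfy $|V'-Y'(s)|\le Ce|Y'(s)|$. For almost every $s$ this set is nonempty, by Lemma \ref{lemVel}(i) with $\beta=K\zeta(s)$ and by \eqref{identity}. It is compact, convex, measurable in $s$, usc in $\tilde Z$ and integrably bounded. By (B1) we can solve the resulting inclusion for $\tilde Z$, starting from $\tilde Z_0$, as long as $(s,\tilde Z(s))\in W$. Along the solution,
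\[
|\tilde Z-Z|\le\theta e+Ce\rho\le e/4
\]
if $\theta$ and $\rho$ are small. So the solution can stop before $s_1$ only by reaching a crossed interface.
\end{proof}

\step{3}{Departures}
Call $x\in\R^d$ \emph{safe} if every trajectory starting at a point of $S$ above $x$ stays in $S$ for some positive time. Let $\Bad$ be the closure of the set of unsafe points. Since $S$ is closed, considering the last time up to which a trajectory is in $S$ gives:
\begin{equation}\label{continuation}
\text{a trajectory which starts in $S$ and avoids $\Bad$ before its final time stays in $S$.}
\end{equation}
We have to prove that $\Bad$ is empty.

\begin{lmm}\label{lemDep}
Let $Y$ be a trajectory starting at a point $X_0\in S$ above $x_0$. It stays in $S$ for some positive time in each of the following cases.
\begin{enumerate}[\rm(i)]
\item There is a neighbourhood $U$ of $x_0$ such that every path in $U$ starting at $x_0$ avoids $\Bad$ after its initial time.
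\item The point $x_0$ lies in a sliding set $\Sigma$, $\Bad\subset\Sigma$ near $x_0$, and $Y$ avoids $\Sigma$ after its initial time.
\end{enumerate}
\end{lmm}

\begin{proof}
We use the chart at $x_0$ and restrict $Y=(Z,\xi)$ to a short interval $[0,s_1]$. By (S1) and (B2), from any point of $S$ above $O$ there is a trajectory of $G^\alpha$ that stays in $S$ while it is in the chart. By concatenation, any admissible step function $\alpha(s)$ is the input of a trajectory in $S$ from $X_0$, as long as it remains in the chart. The length of this trajectory is at most $C\int(1+|\alpha|^\gamma)\,ds$.

Fix a small $e>0$. We claim that there are $s_0\in(0,e)$ and a trajectory in $S$ such that
\begin{itemize}
\item the trajectory has positive duration, and goes from $X_0$ to a point $\tilde X$ whose normal coordinate is $(1-\kappa e)\xi(s_0)$;
\item its length and the length of $Y|_{[0,s_0]}$ are both at most $\theta e/2$.
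\end{itemize}

In the bounded type, choose a clock duration so small that the above bound on the length is at most $\theta e/2$. Consider the points reached from $0$ in this time by $\xi'=A\xi+B\alpha$, with step inputs $|\alpha|\le\delta$. They form a convex symmetric set, which spans $\R^N$ by controllability. This set is a neighbourhood of $0$, and it suffices to take $s_0$ small.

In the free type $\kappa=0$, and the input $\alpha$ of $Y$ belongs to $L^\gamma$. The map from the input to $\xi(s_0)$ is affine and continuous on $L^\gamma(0,s_0)$, with finite-dimensional range. As step functions form a dense subspace, they are dense in each fibre of this map. So some step input $\tilde\alpha$ leads to $\xi(s_0)$ and satisfies $\int_0^{s_0}|\tilde\alpha|^\gamma\le\int_0^{s_0}|\alpha|^\gamma+s_0$. Again it suffices to take $s_0$ small. The claim is proved.

By (Cr), $\tilde X$ and $Y|_{[s_0,s_1]}$ are strictly on the same side of each crossed interface. Apply Lemma \ref{lemCopy} with $\V=\{0\}$. The copy $\tilde Y$ prolongs a trajectory issued from $X_0$. By (Cr) it never meets a crossed interface, so it is defined on $[s_0,s_1]$.

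If $s_1$ and $e$ are small, $\tilde Y$ avoids $\Bad$. In case (i) this is because it prolongs a trajectory from $X_0$ within $U$. In case (ii) it is because $\tilde\xi=(1-\kappa e)\xi$, while $\Sigma$ is given by a linear subspace of the $\xi$-space. By \eqref{continuation}, $\tilde Y$ stays in $S$. Since $|\tilde Y-Y|\le e$ on $[e,s_1]$, letting $e\to0$ shows that $Y$ stays in $S$ on $[0,s_1]$.
\end{proof}

\step{4}{Reduction to a sliding set}
Suppose that $\Bad\neq\emptyset$. We first note a consequence of Lemma \ref{lemDep}(i):
\begin{quote}
$(*)$ If an open set $U$ meets $\Bad$, no function which vanishes on $\Bad\cap U$ is strictly monotone along all paths in $U$.
\end{quote}
Indeed, otherwise every point of $\Bad\cap U$ would be safe. Then all points of $U$ would be safe, and $U$ could not meet $\Bad$.

Take the chart at a point of $\Bad$. Consider the finite family of functions consisting of the $h_j$ and of the $k_i$ attached to the crossed interfaces. Start with $U=O$ and examine these functions in turn. If one of them is nonzero at a point of $\Bad\cap U$, replace $U$ by a smaller neighbourhood of that point on which its sign is constant. At the end $U$ still meets $\Bad$, and each function of the family either vanishes on $\Bad\cap U$ or has a constant nonzero sign on $U$. In particular $\Bad\cap U$ lies in a single cell $\M$.

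No crossed interface contains $\Bad\cap U$. If one did, the last of its functions $k_i$ that vanishes on $\Bad\cap U$ would be strictly monotone along paths in $U$, against $(*)$. Let $E$ be the common kernel of the linear interfaces containing $\Bad\cap U$, with $E=\R^N$ if there are none. Then $\M\cap U=\{x\in U:\xi(x)\in E\}$.

Let $\A\subset E$ be the affine hull of $\xi(\Bad\cap U)$. Suppose that $A\xi(x)+b\notin T\A+\Img B$ for some $x\in\Bad\cap U$. Then there is an affine function $k$ on $\R^N$ with
\[
k|_\A=0,\qquad Dk\,B=0,\qquad Dk\,(A\xi(x)+b)>0 .
\]
By \eqref{normal}, $k\circ\xi$ is strictly increasing along paths near $x$, against $(*)$. Hence $A\xi+b\in T\A+\Img B$ on $\xi(\Bad\cap U)$, and therefore on $\A$. This means that $\A\subset\V_E$. By Proposition \ref{propSliding}(i), every point of $\Bad\cap U$ is the initial point of a path in $\M$. We have shown that
\begin{equation}\label{inSigma}
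\emptyset\ne\Bad\cap U\subset\Sigma,
\end{equation}
where $\Sigma$ is the sliding set of $\M$.

\step{5}{Trajectories with an arbitrary contact set}
By \eqref{inSigma} there is an unsafe point $x_0\in\Sigma\cap U$. We now use the chart at $x_0$. It has no crossed interface, and $\Sigma=\{\xi\in\V\}$ in it. Let $Y=(Z,\xi)$ be a trajectory starting at a point of $S$ above $x_0$. Restrict it to an interval $[0,s_1]$ on which its length $\Lambda$ is small. Set
\[
\Z=\{s\in[0,s_1]:\xi(s)\in\V\},\qquad D(s)=\operatorname{dist}(Y(s),S_\Sigma).
\]
The set $\Z$ is closed and contains $0$. The function $D$ is absolutely continuous, $D(0)=0$ and $D\le\Lambda$. Since $S_\Sigma$ is closed near $Y(0)$, the distance is attained.

\emph{On the contact set.} At almost every $s\in\Z$, both $Y$ and $D$ are differentiable and $Y'(s)$ is tangent to $\Sigma$. If $D(s)=0$, then $D'(s)=0$. Otherwise let $\bar X\in S_\Sigma$ be a nearest point, and let $\nu=(Y(s)-\bar X)/D(s)$. This is a proximal normal to $S_\Sigma$ at $\bar X$, and $D'(s)=\nu\cdot Y'(s)$. Lemma \ref{lemVel}(ii) gives a tangent velocity $V'$ at $\bar X$ with $|V'-Y'(s)|\le CD(s)|Y'(s)|$. By (S2), $\nu\cdot V'\le0$. Therefore
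\begin{equation}\label{contact}
D'(s)\le CD(s)|Y'(s)|\qquad\text{for a.e. }s\in\Z .
\end{equation}

\emph{On an excursion.} Let $\sigma<\tau$ be points of $\Z$ with $(\sigma,\tau)\cap\Z=\emptyset$. We claim that
\begin{equation}\label{excursion}
D(\tau)-D(\sigma)\le CD(\sigma)\int_\sigma^\tau|Y'| .
\end{equation}
Let $\bar X=(\bar Z,\bar\xi)\in S_\Sigma$ be nearest to $Y(\sigma)$. If $D(\sigma)=0$, put $\tilde Y=Y$. Otherwise put $e=4D(\sigma)/\theta$ and $\zeta_0=\bar\xi-(1-\kappa e)\xi(\sigma)\in\V$. For small $\Lambda$ we have $e\le\rho$ and
\[
|\bar Z-Z(\sigma)|+|\zeta_0|\le2D(\sigma)+\kappa e\Lambda\le\theta e,
\]
and we let $\tilde Y$ be the copy of $Y|_{[\sigma,\tau]}$ from $\bar X$ given by Lemma \ref{lemCopy}.

In both cases $\tilde Y$ starts in $S$, avoids $\Sigma$ on $(\sigma,\tau)$, and is above $\Sigma$ at $\tau$. By Lemma \ref{lemDep}(ii), applied at $\bar X$, it stays in $S$ for a positive time. By \eqref{inSigma} and \eqref{continuation} it then stays in $S$ up to $\tau$. Hence $\tilde Y(\tau)\in S_\Sigma$, and
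\[
D(\tau)\le|\tilde Y(\tau)-Y(\tau)|\le D(\sigma)+\int_\sigma^\tau|\tilde Y'-Y'| .
\]
This proves \eqref{excursion}.

\emph{Conclusion.} Let $s\in\Z$. By absolute continuity, $D(s)$ is the integral of $D'$ over $\Z\cap[0,s]$ plus the sum of the increments of $D$ over the excursions in $[0,s]$. By \eqref{contact} and \eqref{excursion},
\[
\max_\Z D\le C\Lambda\max_\Z D,
\]
where $C$ depends only on the chart. For $C\Lambda<1$ this gives $Y(s)\in S$ for all $s\in\Z$. Every component of $[0,s_1]\setminus\Z$ has its left endpoint in $\Z$. So $Y$ stays in $S$ on these components too, by Lemma \ref{lemDep}(ii), \eqref{inSigma} and \eqref{continuation}. Thus $x_0$ is safe, a contradiction. Theorem \ref{thmInv} is proved.\hfill$\square$

\step{6}{Proof of Theorem \ref{thmSub}}
Let $w$ be a subsolution and $S=\Hp(w)$. Let $\nu$ be a proximal normal to $S$ above $x\in O$, with nonzero last component. By (B3), $\nu$ is a positive multiple of $(-\partial_t\psi,-p,1)$, where $\psi$ is a test function from above and $p=D\psi$. Choose $x_n\to x$ with $H(x_n,p)\to H_*(x,p)$, and choose $(f_n,\ell_n)\in G^\alpha(x_n)$. A limit point $(f,\ell)$ belongs to $G^\alpha(x)$. By \eqref{ishii},
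\[
-\partial_t\psi-p\cdot f-\ell\le-\partial_t\psi+H_*(x,p)\le0 .
\]
This is (S1). For normals with zero last component, (S1) follows from the approximation in (B3) and the upper semi-continuity of $G^\alpha$.

Next, $S_\Sigma$ is the hypograph of the function equal to $w$ on $I\times\Sigma$ and to $-\infty$ elsewhere. This function is usc near each point of $I\times\Sigma$. For normals with nonzero last component, (S2) is \eqref{tang}. For the others it follows from (B3) and the lower semi-continuity of $G_\Sigma$.

Let $y$ be a path on $[t_1,t_2]$ with $w(t_1,y(t_1))$ finite. Apply Theorem \ref{thmInv} to the trajectory with $\eta(t)=w(t_1,y(t_1))-\int_{t_1}^tL(y,\dot y)$. This shows that $w$ is sub-optimal.

Conversely, let $w$ be sub-optimal, and let $w-\psi$ have a local maximum at $(t_0,x_0)$. Write $(p_t,p)$ for the gradient of $\psi$ there, and suppose that $-p_t+H_*(x_0,p)>\e>0$. For $x$ near $x_0$, the set
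\[
\{(f,\ell)\in G(x):\ -p_t-p\cdot f-\ell\ge\e\}
\]
is nonempty and convex. It is uniformly bounded by \eqref{growth}, and it has closed graph. By (B1) there is a Lipschitz path $y$ from $(t_0,x_0)$ with
\[
\psi(t_0+\tau,y(t_0+\tau))-\psi(t_0,x_0)+\int_{t_0}^{t_0+\tau}L(y,\dot y)\le-\e\tau+o(\tau).
\]
The same inequality then holds for $w$, which contradicts sub-optimality. This proves \eqref{ishii}. The proof of \eqref{tang} is the same on the manifold $\Sigma$, with $G_\Sigma$ in place of $G$. The corresponding sets are nonempty near $x_0$ because $G_\Sigma$ is lower semi-continuous.\hfill$\square$

\medskip
The bilateral version follows by reversing time.

\begin{thrm}\label{thmBil}
An lsc function $u:(0,T]\times\R^d\to\R\cup\{+\infty\}$ is a bilateral subsolution if and only if it is sub-optimal.
\end{thrm}

\begin{proof}
The function $\check L(x,f)=L(x,-f)$ satisfies (HL). It satisfies (HN) with $(A,b,B)$ replaced by $(-A,-b,-B)$, $c(x,f)$ by $c(x,-f)$, and $k_i$ by $(-1)^ik_i$. It has the same sliding sets as $L$, and its Hamiltonians are those of $L$ evaluated at $-p$.

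Extend $u$ by $+\infty$ for $t>T$, and set $w(t,x)=-u(-t,x)$ for $t\in I=(-\infty,0)$. Then $w$ is usc. Local minima of $u-\psi$ relative to $\{t\le T\}$ correspond to local maxima of $w-\check\psi$, where $\check\psi(t,x)=-\psi(-t,x)$. Hence $u$ is a bilateral subsolution for $L$ if and only if $w$ is a subsolution for $\check L$. Likewise $u$ is sub-optimal for $L$ if and only if $w$ is sub-optimal for $\check L$. Apply Theorem \ref{thmSub}.
\end{proof}

\section{Proof of the main results}\label{secProofs}

\begin{proof}[Proof of Theorem \ref{thmMain}]
(i) Theorem \ref{thmSuper} gives $v\le u_2$. Let $y$ be a path on $[t,T]$ with $y(t)=x$. Then
\[
u_1(t,x)\le u_1(T,y(T))+\int_t^TL(y,\dot y).
\]
For a bilateral subsolution this is Theorem \ref{thmBil}. For a subsolution, apply Theorem \ref{thmSub} on $[t,t']$ and let $t'\to T$, using upper semi-continuity. Since $u_1(T,\cdot)\le\vp$, taking the infimum over $y$ gives $u_1\le v$.

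(ii) By Proposition \ref{propValue} and Theorems \ref{thmSuper} and \ref{thmBil}, $v$ is a bilateral solution. Uniqueness follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmCont}]
The function $v$ is finite by Proposition \ref{propValue}. Theorem \ref{thmStab} below, with $L_n=L$ and $\vp_n=\vp$, gives its continuity and the statement on switches. By Theorems \ref{thmSuper} and \ref{thmSub}, $v$ is a viscosity solution. Uniqueness follows from Theorem \ref{thmMain}(i).
\end{proof}

The next three examples show the role of \eqref{tang}, of \eqref{ishii} and of (HN).

\begin{rmrk}\label{remSigma}
\emph{The tangential inequality is needed, and it must be placed on the sliding set.} Let $\ddot q\in[-1,1]$ with $q\in\R$, and let $\vp=0$. Take the running cost equal to $0$ on $\{q=0\}$ and to $1$ elsewhere. The sliding set of the interface is the origin of the phase plane. The function $T-t$ satisfies \eqref{sup} and \eqref{ishii}, whereas $v(t,0,0)=0$.

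Moreover $v(t,0,\dot q)\ge\min\{|\dot q|,T-t\}$, since stopping takes at least the time $|\dot q|$. So $\psi=\dot q$ touches the restriction of $v$ to the interface from below at the origin. There, all velocities are tangent to the interface, and $-\partial_t\psi+H(0,D\psi)=1$. Thus $v$ violates the bilateral tangential inequality on the whole interface.
\end{rmrk}

\begin{rmrk}\label{remIshii}
\emph{Inequality \eqref{ishii} is needed on the interfaces.} Let $d=1$, with interface $\{0\}$, $F\equiv\{1\}$ and zero costs, so that $v=0$. Let $u$ be the characteristic function of $\{x<0<x+T-t\}$. It is lsc and vanishes at $t=T$. It is nonincreasing along all paths, and constant along paths in either open half-line. The interface has no sliding point. Hence $u$ has all the properties of a bilateral solution, except \eqref{ishii} at $x=0$.

These data satisfy the hypotheses of the bilateral uniqueness theorem in the arXiv version of \cite{GRZ}, where no subsolution inequality is imposed on such an interface. Both $u$ and $v$ are solutions in the sense used there.
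\end{rmrk}

\begin{rmrk}\label{remTwist}
\emph{Small inputs must be available in the cells, and not only on the interface.} Consider the twisting system of sliding mode theory \cite{Le}:
\[
\ddot q\in-[1,2]\,\sgn q\quad\text{if }q\neq0,\qquad\ddot q\in[-2,2]\quad\text{if }q=0 .
\]
Let the running cost be zero. Let $\vp$ be $0$ at the origin and $1$ elsewhere. All our assumptions hold, except that in the chart at the origin small inputs are available only for $q=0$.

The function $u(t,x)=\vp(x)$ is a bilateral solution. Indeed, it is locally constant away from the origin. At the origin we have $H\ge0$, $H_\Sigma=0$ and $H_*(0,p)=-|p_2|\le0$. But $u\ne v$. Use an acceleration of modulus $2$ while moving away from $\{q=0\}$, and of modulus $1$ while returning. The speed is divided by $\sqrt2$ from one crossing to the next, and the origin is reached in a time proportional to the first crossing speed. So for $t<T$ we have $v(t,0,\dot q)=0$ for all small $\dot q$.
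\end{rmrk}

\section{Stability}\label{secStab}

Let $L_n$ and $L$ satisfy (HL) and (HN), with the same interfaces, the same constants $C_\e$, and the same charts, constants included. We suppose that they converge in the following sense.
\begin{description}
\item[(C1)] For each $x$, every element of $G(x)$ is a limit of elements of $G_n(x)$.
\item[(C2)] If $x_n\to x$ and $(f_n,\ell_n)\in G_n(x_n)$, every limit point of $(f_n,\ell_n)$ belongs to $G(x)$.
\end{description}
Let $\vp_n$ be lsc, bounded from below uniformly in $n$, and locally uniformly convergent to a continuous $\vp:\R^d\to\R$. Denote by $v_n$ the corresponding value functions. Let $\tilde v_n\ge v_n$ be the infima taken over paths with finitely many switches.

\begin{thrm}\label{thmStab}
Assume in addition that $(A,B)$ is controllable in every chart. If $(t_n,x_n)\to(t,x)$ in $(0,T]\times\R^d$, then $v_n(t_n,x_n)$ and $\tilde v_n(t_n,x_n)$ both converge to $v(t,x)$.
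\end{thrm}

\begin{proof}
\emph{Lower bound.} The compactness argument of Proposition \ref{propValue} applies to optimal paths for $L_n$. On $(\{1/n\}_n\cup\{0\})\times\R^d\times\R^d$, consider the integrand equal to $L_n$ at $1/n$ and to $L$ at $0$. It is lsc by (C2), and convex in the velocity. So (B4) gives $\liminf v_n(t_n,x_n)\ge v(t,x)$.

\emph{Upper bound.} Pass to a subsequence along which $\tilde v_n(t_n,x_n)$ tends to its upper limit. Let $R_n\subset\R\times\R^d\times\R$ consist of $(t_n,x_n,0)$ and of the points reached from it by trajectories of $G_n$ with finitely many switches. Let $S$ be the set of limit points of sequences $X_n\in R_n$. It is closed and contains $(t,x,0)$. We check (S1) and (S2), passing to subsequences without mention.

In a chart, a trajectory whose input is a piecewise analytic function of the clock, analytic up to the ends of each piece, has finitely many switches. For the linear interfaces this is because $\xi$ is piecewise analytic. For the crossed ones it follows from (Cr).

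Let $X\in S$ lie above $\bar x\in O$, and let $X_n\to X$ with $X_n\in R_n$. By (B1) there are trajectories of $G_n^\alpha$ from $X_n$ with a fixed small duration. They stay in $R_n$ and are uniformly Lipschitz, so they converge to a curve in $S$. By (C2) and convexity, the difference quotients of this curve at $X$ have a limit point $(1,f,-\ell)$ with $(f,\ell)\in G^\alpha(\bar x)$. This gives (S1).

Now let $X\in S_\Sigma$ lie above $\bar x$, and use the chart at $\bar x$. There is a solution $\xi^0(s)\in\V$ of $\xi'=A\xi+b+B\alpha$ with $\xi^0(0)=0$ and an analytic input. In the bounded type we take both equal to zero. The normal coordinate of $X_n$ tends to $0$. By controllability, we can add to this input a step function, tending uniformly to zero, which steers that coordinate to $\xi^0(s_n)$, where $s_n\to0$ slowly enough. By (B1) this input is realized by a trajectory of $G_n$ with bounded velocity. We may therefore assume that $X_n$ lies above $\Sigma$.

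Suppose that $\nu\cdot V>0$ for a proximal normal $\nu$ to $S_\Sigma$ at $X$ and a velocity $V\in\G(\bar x)$ tangent to $\Sigma$. By (C1) there are $V_n\in\G_n(\bar x)$ with $V_n\to V$. Fix a small $e>0$. For large $n$ and for $x'\in\Sigma$ in a fixed neighbourhood of $\bar x$, apply Lemma \ref{lemVel}(i) to $V_n$ with
\[
\beta=(1-\kappa e)\big(\alpha(V)-\alpha(V_n)\big)+K\xi(x').
\]
By \eqref{identity}, we get $V'\in\G_n(x')$ tangent to $\Sigma$, with $|V'|\le2|V|$ and $\nu\cdot V'\ge\frac12\nu\cdot V$. By (B1) there are trajectories from $X_n$ with such velocities, which stay above $\Sigma$ for a fixed time. They lie in $R_n$, since they stay in one cell. A limit curve $Y$ lies in $S_\Sigma$, is Lipschitz, and satisfies $\nu\cdot(Y(s)-X)\ge\frac s2\,\nu\cdot V$. This contradicts the definition of a proximal normal, and (S2) is proved.

Let $y$ be optimal for $v(t,x)$, reduced to a point if $t=T$. By Theorem \ref{thmInv}, $S$ contains $(T,y(T),-\int_t^TL(y,\dot y))$. Along a subsequence there are thus paths $y_n$ on $[t_n,T_n]$, possibly reduced to a point, which start at $x_n$, have finitely many switches, and satisfy
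\[
T_n\to T,\qquad y_n(T_n)\to y(T),\qquad\limsup\int_{t_n}^{T_n}L_n(y_n,\dot y_n)\le\int_t^TL(y,\dot y).
\]
If $T_n>T$, restrict $y_n$ to $[t_n,T]$. If $T_n<T$, prolong it by a trajectory of $G_n^0$ in the chart at $y(T)$. In both cases the action increases by at most $o(1)$, and $y_n(T)\to y(T)$ by \eqref{growth}. Hence $\limsup\tilde v_n(t_n,x_n)\le v(t,x)$.
\end{proof}

\appendix
\section{Appendix: sliding sets and normal forms}\label{appA}

\begin{proof}[Proof of Proposition \ref{propSliding}]
(i) The affine hull of a union of controlled invariant affine subspaces is controlled invariant. So $\V_E$ exists. By linear algebra there is an affine feedback $\alpha=K\xi+\alpha_0$ such that
\[
A\xi+b+B(K\xi+\alpha_0)\in T\V_E\qquad\text{for all }\xi\in\V_E .
\]
In the bounded type $\{0\}$ is controlled invariant. So $\V_E$ is a linear subspace, and we can take $\alpha_0=0$. There are finitely many subspaces $E$, and we reduce $O$ so that $|K\xi|\le\delta$ for all of them. In both types the feedback is then admissible. Applying (B1) to $x\mapsto G^{K\xi(x)+\alpha_0}(x)$ gives the required path.

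(ii) Let $\M$ be the cell of $x_0$. A path in $\M$ through $x_0$ lies in every interface containing $x_0$. By (Cr), none of these is crossed. Hence $\M\cap O=\{\xi\in E\}$, where $E$ is the common kernel of all the linear interfaces.

Take any path in $\M\cap O$, and let $\A$ be the affine hull of the values of $\xi$ along it. Almost everywhere $\xi'\in T\A$, so $A\xi+b\in T\A+\Img B$. By continuity this holds along the whole path, and hence on $\A$. Thus $\A\subset\V_E$. Together with (i), this shows that $\Sigma\cap O=\{\xi\in\V_E\}$. Since $\xi(x_0)=0$, the space $\V=\V_E$ is linear. The linear part of the feedback satisfies $(A+BK)\V\subset\V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propClasses}]
We always take $O$ disjoint from the interfaces that do not contain $x_0$. In (i) and (ii), convexity and \eqref{power} give
\begin{equation}\label{lipa}
|\ell(x,a')-\ell(x,a)|\le C(1+|a|+|a'|)^{\gamma-1}|a'-a| .
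\end{equation}

(i) Take $\xi=x-x_0$ and $\alpha=a$, with $Ax_0+b$ in place of $b$. All interfaces are linear. The chart is of free type by \eqref{power} and \eqref{lipa}.

(ii) Let $h$ be the vector of those $h_j$ which vanish at $x_0=(q_0,\dot q_0)$ and satisfy $Dh_j(q_0)\dot q_0=0$. The other interfaces through $x_0$ are crossed, with $n=0$. The components of $\xi=(h(q),Dh(q)\dot q)$ have independent differentials, so they can be completed to coordinates. They obey a double integrator with input
\[
\alpha(x,a)=Dh(q)a+D^2h(q)(\dot q,\dot q).
\]
Let $R(q)$ be a smooth right inverse of $Dh(q)$. Every input $\alpha$ is obtained with $|a|\le C(1+|\alpha|)$. Given $x,x',a,\beta$, the control $a'=a+R(q')(\alpha(x,a)+\beta-\alpha(x',a))$ has the required input at $x'$, and
\[
|a'-a|\le C(1+|a|)(|x-x'|+|\beta|).
\]
By \eqref{power} and \eqref{lipa}, the chart is of free type.

(iii) Consider an interface through $x_0$, with normal $n_j$. If $n_j\cdot q^{(i)}\ne0$ at $x_0$ for some $1\le i<r$, take the least such $i$. The interface is then crossed, with the functions $h_j,\ n_j\cdot\dot q,\dots,n_j\cdot q^{(i-1)}$. Let $P$ be the orthogonal projection on the span of the normals to the remaining interfaces through $x_0$, and take
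\[
\xi=\big(P(q-q_0),P\dot q,\dots,Pq^{(r-1)}\big),\qquad\alpha=Pq^{(r)},\qquad c=1 .
\]
These interfaces are linear in $\xi$, and $\xi$ obeys a chain of integrators. The chart is of bounded type.

(iv) Write $\tau(\vartheta)=(\cos\vartheta,\sin\vartheta)$. The lines through $q_0$ that are not parallel to $\tau(\vartheta_0)$ are crossed. If there is no other line through $q_0$, take $N=0$. Otherwise let $n$ be the unit normal to the remaining line, and take
\[
\xi=\big(n\cdot(q-q_0),\ n\cdot\tau(\vartheta)\big),\qquad c(x,f)=\tau(\vartheta)\cdot\dot q .
\]
Then $\dot\xi_1=c\,\xi_2$ and $\dot\xi_2=c\,\alpha$, with $\alpha=(\omega/c)\,n\cdot\tau'(\vartheta)$. Since $|n\cdot\tau'(\vartheta_0)|=1$, the chart is of bounded type.
\end{proof}

\section{Appendix: background from nonsmooth analysis}\label{appB}

\begin{description}
\item[(B1) Existence \cite{De}.] Let $\Gamma(s,X)$ be defined on an open set and have nonempty compact convex values. Suppose that it is measurable in $s$, usc in $X$, and locally bounded by an integrable function of $s$. Then $X'\in\Gamma(s,X)$ has a solution from each initial point, which continues until it leaves every compact subset of the domain.

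\item[(B2) Weak invariance \cite{CLSW,WZ}.] Let $\Gamma$ be usc with nonempty compact convex values on an open set, and let $S$ be relatively closed. Suppose that $\min_{V\in\Gamma(X)}\nu\cdot V\le0$ for every proximal normal $\nu$ to $S$ at every $X\in S$. Then from each point of $S$ there is a solution of $X'\in\Gamma(X)$ that stays in $S$ until it leaves every compact subset of the open set.

\item[(B3) Normals to hypographs \cite{Cl}.] Let $w$ be usc with values in $\R\cup\{-\infty\}$, and let $\nu=(\nu_0,\nu_\eta)$ be a proximal normal to $\Hp(w)$ at $(P,\eta)$. Then $\nu_\eta\ge0$. If $\nu_\eta>0$, then $\eta=w(P)$, and $-\nu_0/\nu_\eta$ is the gradient at $P$ of a smooth $\psi$ such that $w-\psi$ has a local maximum at $P$. If $\nu_\eta=0$ and $\nu\neq0$, then $\nu$ is a limit of proximal normals with positive last component, at points $(P_n,w(P_n))$ with $P_n\to P$. The last statement is Rockafellar's horizontal approximation theorem. Symmetric statements hold for epigraphs of lsc functions.

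\item[(B4) Lower semi-continuity \cite{Io}.] Let $\Lambda(y,f)\in[0,+\infty]$ be lsc, and convex in $f$. If $y_n\to y$ uniformly and $f_n\to f$ weakly in $L^1$ on a compact interval, then $\int\Lambda(y,f)\le\liminf\int\Lambda(y_n,f_n)$.
\end{description}

\begin{thebibliography}{99}
\small
\bibitem{AMMT} {\sc Y.~Achdou, P.~Mannucci, C.~Marchi and N.~Tchou}, {\em Deterministic mean field games with control on the acceleration and state constraints}, SIAM J. Math. Anal., 54 (2022), 3757--3788.
\bibitem{BBC} {\sc G.~Barles, A.~Briani and E.~Chasseigne}, {\em A Bellman approach for two-domains optimal control problems in $\R^N$}, ESAIM Control Optim. Calc. Var., 19 (2013), 710--739.
\bibitem{BBC2} {\sc G.~Barles, A.~Briani and E.~Chasseigne}, {\em A Bellman approach for regional optimal control problems in $\R^N$}, SIAM J. Control Optim., 52 (2014), 1712--1744.
\bibitem{BC} {\sc G.~Barles and E.~Chasseigne}, {\em (Almost) everything you always wanted to know about deterministic control problems in stratified domains}, Netw. Heterog. Media, 10 (2015), 809--836.
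\bibitem{BCcorr} {\sc G.~Barles and E.~Chasseigne}, {\em Corrigendum} to \cite{BC}, hal-01591473.
\bibitem{BCbook} {\sc G.~Barles and E.~Chasseigne}, {\em An illustrated guide of the modern approaches of Hamilton-Jacobi equations and control problems with discontinuities}, arXiv:1812.09197.
\bibitem{BW} {\sc R.C.~Barnard and P.R.~Wolenski}, {\em Flow invariance on stratified domains}, Set-Valued Var. Anal., 21 (2013), 377--403.
\bibitem{BJ} {\sc E.N.~Barron and R.~Jensen}, {\em Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians}, Comm. Partial Differential Equations, 15 (1990), 1713--1742.
\bibitem{BH} {\sc A.~Bressan and Y.~Hong}, {\em Optimal control problems on stratified domains}, Netw. Heterog. Media, 2 (2007), 313--331.
\bibitem{Cl} {\sc F.H.~Clarke}, {\em Functional Analysis, Calculus of Variations and Optimal Control}, Springer, 2013, Chapter 11.
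\bibitem{CLSW} {\sc F.H.~Clarke, Yu.S.~Ledyaev, R.J.~Stern and P.R.~Wolenski}, {\em Nonsmooth Analysis and Control Theory}, Springer, 1998, Chapter 4.
\bibitem{DF} {\sc G.~Dal Maso and H.~Frankowska}, {\em Value functions for Bolza problems with discontinuous Lagrangians and Hamilton-Jacobi inequalities}, ESAIM Control Optim. Calc. Var., 5 (2000), 369--393.
\bibitem{De} {\sc K.~Deimling}, {\em Multivalued Differential Equations}, de Gruyter, 1992, Section 5.
\bibitem{Fr} {\sc H.~Frankowska}, {\em Lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations}, SIAM J. Control Optim., 31 (1993), 257--272.
\bibitem{GRZ} {\sc D.~Ghilli, Z.~Rao and H.~Zidani}, {\em Junction conditions for finite horizon optimal control problems on multi-domains with continuous and discontinuous solutions}, arXiv:1707.06592 (July 2017); ESAIM Control Optim. Calc. Var., 25 (2019), article 79.
\bibitem{HVZ} {\sc C.~Hermosilla, R.~Vinter and H.~Zidani}, {\em Hamilton-Jacobi-Bellman equations for optimal control processes with convex state constraints}, Systems Control Lett., 109 (2017), 30--36.
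\bibitem{HZ} {\sc C.~Hermosilla and H.~Zidani}, {\em Infinite horizon problems on stratifiable state-constraints sets}, J. Differential Equations, 258 (2015), 1430--1460.
\bibitem{IM} {\sc C.~Imbert and R.~Monneau}, {\em Quasi-convex Hamilton-Jacobi equations posed on junctions: the multi-dimensional case}, Discrete Contin. Dyn. Syst., 37 (2017), 6405--6435.
\bibitem{Io} {\sc A.D.~Ioffe}, {\em On lower semicontinuity of integral functionals. I}, SIAM J. Control Optim., 15 (1977), 521--538.
\bibitem{Is} {\sc A.~Isidori}, {\em Nonlinear Control Systems}, third edition, Springer, 1995.
\bibitem{JZ} {\sc O.~Jerhaoui and H.~Zidani}, {\em A general comparison principle for Hamilton Jacobi Bellman equations on stratified domains}, ESAIM Control Optim. Calc. Var., 29 (2023), article 9.
\bibitem{Le} {\sc A.~Levant}, {\em Sliding order and sliding accuracy in sliding mode control}, Internat. J. Control, 58 (1993), 1247--1263.
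\bibitem{RSZ} {\sc Z.~Rao, A.~Siconolfi and H.~Zidani}, {\em Transmission conditions on interfaces for Hamilton-Jacobi-Bellman equations}, J. Differential Equations, 257 (2014), 3978--4014.
\bibitem{RZ} {\sc Z.~Rao and H.~Zidani}, {\em Hamilton-Jacobi-Bellman equations on multi-domains}, in Control and Optimization with PDE Constraints, Birkh\"auser, 2013, 93--116.
\bibitem{SYF} {\sc R.G.~Sanfelice, S.Z.~Yong and E.~Frazzoli}, {\em On minimum-time paths of bounded curvature with position-dependent constraints}, arXiv:1310.2578.
\bibitem{So} {\sc P.~Soravia}, {\em Boundary value problems for Hamilton-Jacobi equations with discontinuous Lagrangian}, Indiana Univ. Math. J., 51 (2002), 451--477.
\bibitem{WZ} {\sc P.R.~Wolenski and Y.~Zhuang}, {\em Proximal analysis and the minimal time function}, SIAM J. Control Optim., 36 (1998), 1048--1072.
\bibitem{Wo} {\sc W.M.~Wonham}, {\em Linear Multivariable Control: A Geometric Approach}, third edition, Springer, 1985.
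\end{thebibliography}
\end{document}
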